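# On-line regression competitive with Brownian trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study on-line prediction of labels bounded by a known constant $Y$, under square loss and without stochastic assumptions about the data. Vovk showed that the regret over $N$ rounds can be kept at $O(\sqrt N)$ against every prediction rule in a reproducing kernel Hilbert space with bounded kernel. He named typical Brownian trajectories as rules that seem to lie beyond Hilbert-space methods. We find the best possible regret against these rules. For almost every trajectory $D$ of an Itô process with continuous coefficients, the optimal worst-case regret is asymptotic to $\pi^{-1}\sqrt{VN}\ln N$, provided $V:=\int(Y^2-D^2)^+\,d[D]$ is positive. This worst case cannot be sustained. For Brownian motion and a wide class of diffusions, the largest regret that one infinite data sequence can force at all large $N$ is asymptotic to $\pi^{-1}\sqrt{6VN\ln N}$. Both lower bounds hold for every prediction algorithm. Both are attained by a single algorithm, which knows only $Y$ and is built by Hilbert-space methods.

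## 1 Introduction

A regret bound is only as useful as its benchmark class is wide. Vovk [1] proved that regret $O(\sqrt N)$ is achievable against every element of a reproducing kernel Hilbert space (RKHS) with bounded kernel. Such spaces can be dense in $C[0,1]$, but their elements are still fairly regular. At the end of §2 of [1] he points to typical trajectories of Brownian motion as prediction rules to which his methods do not obviously apply, and suggests that Banach spaces are needed.

This leaves two questions. Can the rate $\sqrt N$ be extended to Brownian trajectories by any method? And how much is lost by keeping to Hilbert spaces? We show that the rate cannot be extended and that asymptotically nothing is lost.

There turn out to be two optimal rates. If the data may be chosen for a given horizon $N$, the regret is of order $\sqrt N\ln N$. If one infinite data sequence has to keep the regret high at all horizons, the order is only $\sqrt{N\ln N}$. In both cases we find the leading constant, trajectory by trajectory. The theorems are stated in §2 and proved in §§6–9. Consequences and examples occupy §§3–4, and §10 describes the algorithm.

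Informally, the reason for the two rates is as follows. By round $N$ the predictor can afford to learn about $\sqrt N$ Fourier coefficients of the rule, and the coefficients beyond the $N$th are too small to matter. His opponent profits from those in between. She lines up the noise in the labels with them, in such a way that it still looks like pure noise. Each octave of frequencies pays a multiple of $\sqrt N$, and there are about $\frac12\log_2N$ octaves. However, the $k$th coefficient stays in this band from round $k$ to round $k^2$, and it can be fully aligned with the noise at only one time scale. Sharing it among about $\ln k$ time scales costs a factor of order $\sqrt{\ln k}$.

The upper bounds use both techniques of [1], with defensive forecasting run inside the Aggregating Algorithm. The lower bounds couple the rule with the noise. Earlier work is discussed in §5.

## 2 Main results

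We use the protocol of [1] with object space $[0,1]$.

> FOR $n=1,2,\dots$:
>
> - Reality chooses an object $x_n\in[0,1]$.
> - Predictor chooses a prediction $\mu_n\in\mathbb R$.
> - Reality chooses a label $y_n\in[-Y,Y]$.

The pairs $(x_n,y_n)$ are *examples*, and a *prediction algorithm* is a strategy for Predictor. Its *regret* against a rule $D:[0,1]\to\mathbb R$ is
$$R_N(D):=\sum_{n=1}^N(y_n-\mu_n)^2-\sum_{n=1}^N(y_n-D(x_n))^2 .$$
Its *worst-case regret* $R_N^*(D)$ is the supremum of $R_N(D)$ over all sequences of $N$ examples.

### Typical rules

By an *Itô process* we mean
$$D(x)=D(0)+\int_0^xb(s)\,ds+\int_0^x\sigma(s)\,dW(s),\qquad x\in[0,1].$$
Here $W$ is a Brownian motion for a filtration $(\mathcal F_x)$ satisfying the usual conditions, $D(0)$ is $\mathcal F_0$-measurable, and $b,\sigma$ are adapted and have continuous trajectories. Put
$$V:=\int_0^1\bigl(Y^2-D(x)^2\bigr)^+\sigma(x)^2\,dx .$$
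Since $\sigma^2dx$ is the differential of the quadratic variation $[D]$, the number $V$ is a functional of the trajectory. The factor $Y^2-D(x)^2$ is the largest variance of a label with mean $D(x)$.

Probability serves only to say which rules are typical. The examples are arbitrary and may depend on the whole of $D$.

### Main theorems

**Theorem 1.** *There is a prediction algorithm, depending only on $Y$, such that for every Itô process $D$, almost surely,*
$$\limsup_{N\to\infty}\frac{R_N^*(D)}{\sqrt N\ln N}\le\frac{\sqrt V}{\pi}.$$

The next theorem says that most of the time the regret is of a smaller order.

**Theorem 2.** *The algorithm of Theorem 1 can be chosen so that for every Itô process $D$, almost surely,*
$$\sum_{n=2}^N\left(\frac{R_n(D)^+}{n\ln n}\right)^2\le\left(\frac{6V}{\pi^2}+o(1)\right)\ln\ln N\tag{1}$$
*uniformly in the examples. In particular, along every infinite sequence of examples,*
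$$\liminf_{N\to\infty}\frac{R_N(D)}{\sqrt{N\ln N}}\le\frac{\sqrt{6V}}{\pi}.\tag{2}$$

Indeed, (1) bounds the mean square of $R_n(D)^+/\sqrt{n\ln n}$ under the weights $1/(n\ln n)$, whose sum is asymptotic to $\ln\ln N$.

The remaining two theorems show that none of these constants can be improved, even by an algorithm that knows the distribution of $D$.

**Theorem 3.** *For every prediction algorithm and every Itô process $D$, almost surely on the event $\{V>0\}$,*
$$\liminf_{N\to\infty}\frac{R_N^*(D)}{\sqrt N\ln N}\ge\frac{\sqrt V}{\pi},$$
*and there is an infinite sequence of examples along which $\limsup_N R_N(D)/(\sqrt N\ln N)\ge\sqrt V/\pi$.*

**Theorem 4.** *Let $D(x)=F(x,W(x))$, where $F\in C^2([0,1]\times\mathbb R)$. For every prediction algorithm, almost surely on $\{V>0\}$, there is an infinite sequence of examples along which*
$$\liminf_{N\to\infty}\frac{R_N(D)}{\sqrt{N\ln N}}\ge\frac{\sqrt{6V}}{\pi}.$$

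Theorem 4 shows that both (1) and (2) are sharp. It extends to the diffusions of §4, but we have not proved it for all Itô processes.

## 3 Implications for benchmark classes

**Corollary 1.** *Suppose an algorithm has regret $O(\sqrt N)$ against every rule in a class $\mathcal C$, with a constant that may depend on the rule and on the infinite sequence of examples. Then a Brownian trajectory almost surely lies outside $\mathcal C$.*

**Proof.** For $D=W$ we have $V>0$, because $W(0)=0$. Apply Theorem 4. ∎

So no choice of Banach space extends the rate of Theorem 1 of [1] to Brownian trajectories. When $\mathcal C$ is an RKHS with bounded kernel, the conclusion is known from the theory of Gaussian processes; see [12].

**Corollary 2.** *Let $2<p<\infty$. The minimax regret over $N$ rounds against any ball centred at $0$ in the Besov space $B^{1/2}_{p,\infty}[0,1]$ is $\Omega(\sqrt N\ln N)$, even when $N$ is known in advance.*

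**Proof.** Algorithms designed for the horizons $N=1,2,\dots$ can be truncated to $[-Y,Y]$ and merged into one at a cost of $O(\ln N)$, by (5) below. Brownian trajectories belong to $B^{1/2}_{p,\infty}$ [7], so for small $c>0$ the rule $cW$ lies in the ball with positive probability. Apply Theorem 3. ∎

## 4 Examples

For Brownian motion, $V=\int_0^1(Y^2-W^2)^+dx$. For the bounded rule $D=Y\sin W$, we have $V=Y^4\int_0^1\cos^4W\,dx$. All four theorems apply to both.

They also apply to a diffusion $dD=a(D)\,dx+s(D)\,dW$ with a fixed starting point, provided $a$ is bounded and continuous, $\inf s>0$, and $s$ has a bounded continuous derivative. To see this, let $F'=s(F)$ and $F(0)=D(0)$. By Itô's formula, $F^{-1}(D)$ is a Brownian motion with bounded drift. By Girsanov's theorem, the distributions of $D$ and $F(W)$ have the same null sets.

## 5 Some comparisons

Vovk returned to irregular rules in [2]. His Banach-space methods give regret $O(N^{1/2+\epsilon})$ against trajectories of diffusions. He compares this with the order $\sqrt N$ achieved by the Kalman filter when the labels are values of $D$ plus independent noise. Theorems 3 and 4 show that part of this gap is real.

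Rakhlin and Sridharan [4] bound the minimax regret by $O(\sqrt N\ln N)$ for classes of sequential entropy $O(\epsilon^{-2})$. Their lower bounds match only up to logarithmic factors. Gaillard and Gerchinovitz [5] give an explicit chaining algorithm, and Liautaud, Gaillard and Wintenberger [6] obtain $O(\sqrt N\ln N)$ for Besov spaces of smoothness $1/2$. In view of [7], the *order* of the upper bound in Theorem 1 is therefore known. What is new, as far as we know, is the constant, the matching lower bound for almost every rule, and the second rate in Theorems 2 and 4.

That second rate should be distinguished from "anytime" regret, as in [13]. There Reality wins by making the regret large at *some* time, whereas in Theorem 4 she must keep it large at *all* late times.

Several ideas are borrowed. Lower bounds for almost all comparators go back to Rissanen [8]. Aggregating a coarse net and treating the remainder by a linear method is the scheme of [4, 5]. Reality's behaviour resembles that of Kyle's insider [9], whose trades are correlated with a secret and yet look like noise. The Gaussian coupling in §8 is the optimal one of [11]. Quadratic variation is recovered from Fourier coefficients as in [10].

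## 6 Proof of Theorem 1

From now on $Y=1$; the general case follows by scaling. Put $v(p):=(1-p^2)^+$, which is a 2-Lipschitz function. We often use
$$(y-\mu)^2-(y-d)^2=2(y-\mu)(d-\mu)-(d-\mu)^2.\tag{3}$$
Standard facts of stochastic calculus can be found in [16].

In proving Theorems 1–3 we may assume that $b$ and $\sigma$ are bounded by a constant and that $\sigma$ has a non-random modulus of continuity $\omega$. Indeed, by tightness and the Arzelà–Ascoli theorem, such bounds hold with probability arbitrarily close to 1. Freeze the coefficients at the first violation, or set them to zero if the violation occurs at time 0. Almost surely this leaves $D$ unchanged when there is no violation.

In §§6–7, constants may depend on the trajectory $D$, but never on $N$ or the examples.

### Two known tools

The first tool is the algorithm of large numbers (ALN): Theorem 5 of [1], applied to the objects $(n,x_n)$. Let $\Phi_n(\mu,x)$ take values in a Hilbert space and be continuous in $\mu\in[-1,1]$. The ALN produces $\mu_n\in[-1,1]$, using only $\Phi_1,\dots,\Phi_n$ and the data seen so far, such that for all $N$,
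$$\Bigl\|\sum_{n\le N}(y_n-\mu_n)\Phi_n(\mu_n,x_n)\Bigr\|^2\le\sum_{n\le N}(1-\mu_n^2)\|\Phi_n(\mu_n,x_n)\|^2.\tag{4}$$

The second is the Aggregating Algorithm (AA) [3]. Given a prior probability measure $P$ on experts predicting in $[-1,1]$, its cumulative loss never exceeds $-2\ln\int e^{-\mathrm{Loss}/2}\,dP$, where $\mathrm{Loss}$ is an expert's cumulative loss. Suppose an expert has regret $R'_N(D)$, and the experts agreeing with it on the first $N$ rounds have prior probability at least $\rho$. Then the regret of the AA satisfies
$$R_N(D)\le R'_N(D)+2\ln(1/\rho).\tag{5}$$

### Sine expansions

Split $[0,1]$ into $L$ equal intervals $I_1,\dots,I_L$, and let $u:=Lx-j+1\in[0,1]$ be the local coordinate on $I_j$. Let $e_{jk}(x):=\sqrt2\sin(\pi ku)$ on $I_j$ and $e_{jk}:=0$ elsewhere. Put
$$\xi_{jk}:=\int_{I_j}\sqrt2\cos(\pi ku)\,dD(x),\qquad \Pi_MD:=D^{\rm lin}+\sum_{j=1}^L\sum_{k=1}^M\frac{\xi_{jk}}{\pi k}e_{jk},$$
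where $D^{\rm lin}$ interpolates $D$ linearly between the points $j/L$. Integration by parts shows that on each $I_j$ the double sum is a partial sum of the sine series of $D-D^{\rm lin}$.

**Lemma 1.** *Almost surely, for all $L$ and $j$, as $M\to\infty$,*
$$\|D-\Pi_MD\|_\infty=O\bigl(M^{-1/2}\ln^{3/2}M\bigr),\qquad\frac1M\sum_{k\le M}\xi_{jk}^2\to q_j:=\int_{I_j}\sigma^2dx.$$

**Proof.** By the Dubins–Schwarz theorem and Lévy's theorem, $D$ has modulus of continuity $O(\sqrt{\delta\ln(1/\delta)})$. So does the odd periodic extension of $D-D^{\rm lin}$ from $I_j$. The uniform error of the $M$th Fourier sum is $O(\ln M)$ times the modulus at $1/M$ [15]. This gives the first claim.

For the second, write $c_k:=\sqrt2\cos(\pi ku)$. The contribution of the drift to $\xi_{jk}$ tends to 0 by the Riemann–Lebesgue lemma, so we may take $b=0$. Let $\zeta_k(x)$ be the integral of $c_k\sigma\,dW$ from the left end of $I_j$ to $x$. By Itô's formula,
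$$\frac1M\sum_{k\le M}\xi_{jk}^2=\frac1M\sum_{k\le M}\int_{I_j}c_k^2\sigma^2dx+\frac2M\int_{I_j}\sum_{k\le M}c_k\zeta_k\,\sigma\,dW.$$
The first term tends to $q_j$, again by Riemann–Lebesgue. Two applications of the Itô isometry bound the second moment of the second term by
$$\frac C{M^2}\iint_{I_j^2}\Bigl(\sum_{k\le M}c_k(x)c_k(x')\Bigr)^2dx\,dx'=O(1/M).$$
Hence convergence holds almost surely along the squares $M$. It extends to all $M$ because $\sum_{k\le M}\xi_{jk}^2$ is nondecreasing. ∎

Summation by parts now gives
$$\sum_{k\le M}\frac{\xi_{jk}^2}k=(q_j+o(1))\ln M,\qquad\sum_{2\le k\le M}\frac{\xi_{jk}^2}{k\ln k}=(q_j+o(1))\ln\ln M.\tag{6}$$
Until the end of §7, $D$ is a fixed trajectory satisfying Lemma 1.

### Experts

A *frame* consists of positive integers $L,\Lambda$ and positive rationals $\bar v_1,\dots,\bar v_L$. It *covers* $D$ if $\Lambda\ge2\|D\|_\infty$ and $\bar v_j\ge v(D(x))$ for all $j$ and all $x\in I_j$. There are countably many frames. Among those covering $D$, the number $\bar V:=\sum_j\bar v_jq_j$ can be made arbitrarily close to $V$.

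For $i\ge1$, *epoch* $i$ consists of the rounds $2^{i-1}\le n<2^i$. Put
$$m_i:=1+\lceil2^{i/2}/i\rceil,\qquad M_i:=(i+1)^32^i,\qquad B_i:=\{k:m_i<k\le M_i\}.$$
Given a frame, let $\mathcal N_i$ be the set of functions of the same form as $\Pi_{m_i}D$ whose $L+1$ values at the nodes and $Lm_i$ sine coefficients lie in $[-\Lambda,\Lambda]\cap2^{-i}\mathbb Z$. Then $\ln|\mathcal N_i|=O(2^{i/2})$. If the frame covers $D$, rounding $\Pi_{m_i}D$ gives a function $g^{(i)}\in\mathcal N_i$, and by Lemma 1,
$$\|g^{(i)}-\Pi_{m_i}D\|_\infty+\|D-\Pi_{M_i}D\|_\infty=O(2^{-i/2}).\tag{7}$$

An *expert* is specified by:

- a frame;
- one of the two sequences $\beta_k:=1$ and $\beta_k:=\ln k$;
- for each round $n$, a weight $w_n\ge0$, a level $i_n\ge1$ and a function $g_n\in\mathcal N_{i_n}$.

The expert runs the ALN with the following features in $\mathbb R\oplus\ell^2$:
$$\Phi_n(\mu,x):=w_n\left(g_n(x)-\mu,\ \Bigl(\sqrt{\tfrac{\beta_k}{k\bar v_j}}\;e_{jk}(x)\,\mathbf 1_{k\in B_{i_n}}\Bigr)_{j,k}\right).\tag{8}$$

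**Lemma 2.** *Suppose an expert's frame covers $D$, and that $2^{i_n}>n$ and $g_n=g^{(i_n)}$ for all $n\le N$. Let $\ell_n:=(y_n-\mu_n)^2-(y_n-D(x_n))^2$, where $\mu_n$ are the expert's predictions. Put $B:=\bigcup_{n\le N}B_{i_n}$ and*
$$\Theta^2:=1+\frac1{\pi^2}\sum_j\bar v_j\sum_{k\in B}\frac{\xi_{jk}^2}{k\beta_k},\qquad\kappa_n:=\sum_{k\in B_{i_n}}\frac{\beta_k}k+\pi\beta_{M_{i_n}}.$$
*Then, with sums over $n\le N$ and $C$ depending only on $D$ and the frame,*
$$\sum w_n\ell_n\le2\Theta\Bigl(\sum w_n^2(\kappa_n+C)\Bigr)^{1/2}+C\Theta^{4/3}\Bigl(\sum w_n^3\kappa_n^2\Bigr)^{1/3}+C\sum\frac{w_n}{\sqrt n}.$$

**Proof.** The vector
$$\theta:=\Bigl(1,\ \bigl(\pi^{-1}\xi_{jk}\sqrt{\bar v_j/(k\beta_k)}\,\mathbf 1_{k\in B}\bigr)_{j,k}\Bigr)$$
has norm $\Theta$. By (7),
$$\langle\theta,\Phi_n(\mu,x)\rangle=w_n\bigl(D(x)-\mu+O(n^{-1/2})\bigr).$$
Let $Q:=\sum w_n(D(x_n)-\mu_n)^2$. By (3) and (4),
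$$\sum w_n\ell_n\le2\Theta\Bigl(\sum v(\mu_n)\|\Phi_n(\mu_n,x_n)\|^2\Bigr)^{1/2}-Q+C\sum\frac{w_n}{\sqrt n}.\tag{9}$$

For $x\in I_j$ there is $\alpha\in[0,\pi]$ such that $e_{jk}(x)^2=1-\cos k\alpha$ for all $k$. Consider $\sum_{k\in B_i}(\beta_k/k)\cos k\alpha$. Its terms with $k\alpha\le1$ are positive. Let $k_0>1/\alpha$ be the first remaining index, if there is one. As $\beta_k/k$ decreases for $k\ge3$, Abel's inequality bounds the absolute value of the remaining sum by
$$\frac{\beta_{k_0}}{k_0\sin(\alpha/2)}\le\pi\beta_{M_i}.$$
Therefore $\sum_{k\in B_{i_n}}(\beta_k/k)e_{jk}(x)^2\le\kappa_n$.

The functions $g^{(i)}$ are uniformly bounded, and $v(\mu_n)\le\bar v_j+2|D(x_n)-\mu_n|$ when $x_n\in I_j$. Hence
$$v(\mu_n)\|\Phi_n(\mu_n,x_n)\|^2\le w_n^2(\kappa_n+C)+Cw_n^2\kappa_n|D(x_n)-\mu_n|.$$
By Cauchy–Schwarz, the last terms sum to at most $C(Q\sum w_n^3\kappa_n^2)^{1/2}$. Substitute this into (9), and use $\sqrt{a+a'}\le\sqrt a+\sqrt{a'}$ and $aQ^{1/4}-Q\le a^{4/3}$. ∎

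### Proof proper

An *expert of the first kind* has $\beta_k=1$, $w_n=1$, a constant level $i$ and a constant function $g\in\mathcal N_i$. Give these experts total prior probability $1/2$, with a positive share for each frame, a fraction $2^{-i}$ of that share for level $i$, and $g$ uniform. The other half of the prior is assigned in §7. Predictor runs the AA.

Fix a frame covering $D$. For $N$ in epoch $i$, consider the expert with level $i$ and function $g^{(i)}$. The additive term in (5) is $O(\sqrt N)$. By (6),
$$\kappa_n=\bigl(\tfrac12+o(1)\bigr)\ln N,\qquad\Theta^2=\Bigl(\frac{\bar V}{2\pi^2}+o(1)\Bigr)\ln N.$$
Lemma 2 now gives
$$R^*_N(D)\le\Bigl(\frac{\sqrt{\bar V}}\pi+o(1)\Bigr)\sqrt N\ln N.$$
It remains to let $\bar V\to V$. ∎

## 7 Proof of Theorem 2

The left-hand side of (1) is a weighted sum of regrets, with weights known only in hindsight. We include an expert for every sufficiently simple system of weights.

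### Experts of the second kind

These experts have $\beta_k=\ln k$. During epoch $i$ such an expert uses level $i$ and one function from $\mathcal N_i$. Its weights are nonincreasing within the epoch and take at most $\Lambda$ different values there, all in $[0,\Lambda]\cap4^{-i}\mathbb Z$.

For a given frame, the logarithm of the number of choices for epoch $i$ is $O(2^{i/2})$. Give each frame a positive share of the remaining prior probability, and make the choices for different epochs independent and uniform. By (5), the regret $R'_n$ of any such expert satisfies
$$R_n\le R'_n+C\sqrt n\quad\text{for all }n,\tag{10}$$
where $R_n:=R_n(D)$ and $C$ depends only on the frame.

### Proof proper

Fix $\epsilon\in(0,1)$, a horizon $N$, and the examples. Let $H$ be the left-hand side of (1). Put $\lambda_n:=R_n^+/(n\ln n)^2$ for $2\le n\le N$, and $\lambda_n:=0$ otherwise. Then
$$H=\sum\lambda_nR_n=\sum(n\lambda_n\ln n)^2,\qquad\sum\lambda_n\sqrt n\le C\sqrt H.\tag{11}$$
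The inequality follows from Cauchy–Schwarz and $\sum1/(n\ln^2n)<\infty$.

Split $\{2,\dots,N\}$ into its nonempty intersections $J$ with the intervals $[(1+\epsilon)^s,(1+\epsilon)^{s+1})$, $s=0,1,\dots$. Let $n_J$ maximize $R_n$ over $J$, and put
$$\lambda_J:=\sum_{n\in J}\lambda_n,\qquad\bar w_n:=\sum_{J:\,n_J\ge n}\lambda_J\le\sum_{n'\ge n/(1+\epsilon)}\lambda_{n'}.$$
Theorem 1 gives $\lambda_n=O(n^{-3/2})$, so $\bar w_n=O(n^{-1/2})$, with a constant depending only on $D$. The number of values taken by $\bar w_n$ in one epoch is bounded in terms of $\epsilon$. In epoch $i$, round $\bar w_n$ down to a multiple $w_n$ of $4^{-i}$.

We can therefore choose a frame, independent of $N$ and the examples, that covers $D$, has $\bar V\le V+\epsilon$, and has $\Lambda$ large enough to permit the weights $w_n$. Take the expert of the second kind with this frame, these weights and the functions $g^{(i)}$. It is chosen in hindsight, which is legitimate because (10) holds for all experts at once. By (10) and (11),
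$$H\le\sum_J\lambda_JR_{n_J}\le\sum_{n\le N}\bar w_n\ell_n+C\sqrt H\le\sum_{n\le N}w_n\ell_n+C\sqrt H+C.\tag{12}$$
The last step uses $\ell_n\le4$ and $\sum_i2^i4^{-i}<\infty$.

We now evaluate the bound of Lemma 2. We have $\kappa_n\sim\frac38\ln^2n$, and so $\sum w_n^3\kappa_n^2=O(1)$. Also
$$\sum\frac{w_n}{\sqrt n}\le2\sum_J\lambda_J\sqrt{n_J}\le C\sqrt H.$$
For the main term put $U(t):=\sum_{n\ge t}\lambda_n\ln n$, a nonincreasing function of $t>0$. For all $n$ beyond a constant,
$$w_n^2(\kappa_n+C)\le\tfrac38(1+\epsilon)\,U\bigl(n/(1+\epsilon)\bigr)^2.$$
The dual Hardy inequality ([14], Theorem 331) states that $\sum_n(\sum_{n'\ge n}a_{n'})^2\le4\sum_n(na_n)^2$ for $a_n\ge0$. Together with (11), it gives
$$\sum_nU\Bigl(\frac n{1+\epsilon}\Bigr)^2\le(1+\epsilon)\int_0^\infty U(t)^2dt=(1+\epsilon)\sum_nU(n)^2\le4(1+\epsilon)H.$$
Thus $\sum w_n^2(\kappa_n+C)\le\frac32(1+\epsilon)^2H+C$.

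Since $\Theta\ge1$, Lemma 2 and (12) yield
$$H\le\bigl(\sqrt6(1+\epsilon)\Theta+C\bigr)\sqrt H+C\Theta^{4/3},$$
whence $\sqrt H\le\sqrt6(1+\epsilon)\Theta+C\Theta^{2/3}$. By (6), $\Theta^2\le(\bar V/\pi^2+o(1))\ln\ln N$. Letting $\epsilon\to0$ proves (1). ∎

## 8 Proof of Theorem 3

### Labels that look like noise

Reality will produce examples at random, in stages of finite length. Call her procedure *fair* if there are increasing $\sigma$-algebras $\mathcal H_j$ with the following properties:

- The list of objects $x_n$ of stage $j$, which are rational, and a list of numbers $p_n\in[-1,1]$ are $\mathcal H_j$-measurable.
- Given $\mathcal H_j$, the labels $y_n\in\{-1,1\}$ of stage $j$ are independent with means $p_n$.
- These labels are $\mathcal H_{j+1}$-measurable.

**Lemma 3.** *For a fair procedure and any prediction algorithm, with probability at least $1-\delta$, for all rounds $N$ and all rules $D$,*
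$$R_N(D)\ge2\sum_{n\le N}(y_n-p_n)(D(x_n)-p_n)-\sum_{n\le N}(D(x_n)-p_n)^2-2\ln\frac1\delta.$$

**Proof.** Reveal $\mathcal H_j$ at the start of stage $j$, and then the labels one at a time. By (3),
$$\exp\Bigl(\tfrac12\sum_{n\le N}\bigl[(y_n-p_n)^2-(y_n-\mu_n)^2\bigr]\Bigr)=\prod_{n\le N}e^{(y_n-p_n)(\mu_n-p_n)-(\mu_n-p_n)^2/2}.$$
By Hoeffding's lemma this is a supermartingale. So with probability at least $1-\delta$ it never exceeds $1/\delta$. Now apply (3) with $\mu=p_n$ and $d=D(x_n)$. ∎

Let $Z$ be standard normal and $|p|<1$. An *$(r,p)$-batch driven by $Z$* is a list of $r$ labels $\pm1$ obtained as follows. The number of labels $+1$ is the nondecreasing function of $Z$ that has the binomial distribution with parameters $r$ and $(1+p)/2$. The list is then shuffled uniformly, using independent randomness.

The labels of a batch are thus independent with mean $p$. Its *centred sum* is $S:=\sum(y-p)$. For $r=0$ we allow any $p$ and put $S:=0$.

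**Lemma 4.** *As $t\to\infty$, $\mathbb E\bigl(S-\sqrt{rv(p)}\,Z\bigr)^2=o(t)$ uniformly in $p$ and $r\le t$.*

**Proof.** The expectation is at most $4r$. So it suffices to show that it is $o(r)$ along sequences with $r\to\infty$ and $p\to p_0\in[-1,1]$. By the central limit theorem, $S/\sqrt r$ converges in distribution to $\sqrt{v(p_0)}\,Z$. Being a nondecreasing function of $Z$, it converges almost surely. Its second moment also converges, so it converges in $L^2$. ∎

### Proof proper

Let $m$ be a large integer and $K:=\lfloor m/\ln m\rfloor$. For $j=0,\dots,m-1$ and $l=1,\dots,K$ put
$$D_j:=D(j/m),\quad\sigma_j:=\sigma(j/m),\quad r_j:=\lceil\sigma_j^2v(D_j)\ln m\rceil,\quad x_{jl}:=\frac jm+\frac l{mK}.$$
Let $\Delta_jD\in\mathbb R^K$ have coordinates $D(x_{jl})-D_j$, and define $\Delta_jW$ in the same way.

The covariance matrix of $\Delta_jW$ is $\Sigma=(\min(l,l')/(mK))_{l,l'}$. It has orthonormal eigenvectors $f_k$ and eigenvalues $s_k^2$, $k=1,\dots,K$, where
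$$s_k=\Bigl(2\sqrt{mK}\,\sin\frac{(2k-1)\pi}{4K+2}\Bigr)^{-1}.$$
Consequently
$$T:=\sum_ks_k=\sqrt{\frac Km}\Bigl(\frac{\ln K}\pi+O(1)\Bigr)\sim\frac{\sqrt{\ln m}}\pi.$$

Let $Z_j:=\pm\Sigma^{-1/2}\Delta_jW$, with the sign of $\sigma_j$ (plus if $\sigma_j=0$). In stage $j$, for each $l$, Reality presents the object $x_{jl}$ exactly $r_j$ times. She labels it by an $(r_j,D_j)$-batch driven by the $l$th coordinate of $Z_j$. Let $S_j\in\mathbb R^K$ be the vector of centred sums.

Let $\mathcal H_j$ be generated by $\mathcal F_{j/m}$ and the shuffles of the earlier stages. Then $Z_j$ is a standard normal vector independent of $\mathcal H_j$, so the procedure is fair. The total number of rounds is
$$N_m=K\sum_jr_j=(V+o(1))m^2.$$
Stage $j$ contributes $G_j:=\langle S_j,\Delta_jD\rangle$ to the first sum in Lemma 3 and $Q_j:=r_j\|\Delta_jD\|^2$ to the second.

Write $\|\cdot\|_q$ for the $L^q$ norm conditional on $\mathcal H_j$. The following estimates are non-random and uniform in $j$ and $k$. The batches are conditionally independent, so Lemma 4 and Hoeffding's inequality give
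$$\bigl\|\langle S_j-\sqrt{r_jv(D_j)}\,Z_j,f_k\rangle\bigr\|_2=o(\sqrt{\ln m}),\qquad\|\langle S_j,f_k\rangle\|_4=O(\sqrt{\ln m}).$$
Next, $\langle\Delta_jD,f_k\rangle=\int\phi_k\,dD$ for a non-random step function $\phi_k$ on $[j/m,(j+1)/m]$ with $\int\phi_k^2dx=s_k^2$. The Itô isometry and the Burkholder–Davis–Gundy inequality give
$$\|\langle\Delta_jD-\sigma_j\Delta_jW,f_k\rangle\|_2\le\bigl(\omega(1/m)+Cm^{-1/2}\bigr)s_k,\qquad\|\langle\Delta_jD,f_k\rangle\|_4=O(s_k).$$

Expand $G_j$ in the basis $(f_k)$ and note that $\mathbb E[\langle Z_j,\sigma_j\Delta_jW\rangle\mid\mathcal H_j]=|\sigma_j|T$. We obtain
$$\mathbb E[G_j\mid\mathcal H_j]=\sqrt{r_jv(D_j)}\,|\sigma_j|\,T+o(\ln m)\ge\Bigl(\frac{\sigma_j^2v(D_j)}\pi-o(1)\Bigr)\ln m$$
and $\|G_j\|_2=O(\ln m)$. Each coordinate of $\Delta_jD$ has conditional $L^4$ norm $O(m^{-1/2})$, so $\|Q_j\|_2=O(r_jK/m)=O(1)$.

The martingale sums $\sum_j(G_j-\mathbb E[G_j\mid\mathcal H_j])$ and $\sum_j(Q_j-\mathbb E[Q_j\mid\mathcal H_j])$ therefore have variances $O(m\ln^2m)$ and $O(m)$. Let $m$ run through the squares. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely
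$$\sum_jG_j\ge\Bigl(\frac V\pi-o(1)\Bigr)m\ln m,\qquad\sum_jQ_j=O(m).$$
Apply Lemma 3 with $\delta=1/m$, which is summable over the squares. Almost surely on $\{V>0\}$, the $m$th list of examples gives
$$R_{N_m}(D)\ge\Bigl(\frac{2V}\pi-o(1)\Bigr)m\ln m=\Bigl(\frac{\sqrt V}\pi-o(1)\Bigr)\sqrt{N_m}\ln N_m.\tag{13}$$

If $V>0$, there is an $x$ with $|D(x)|<1$, and the example $(x,D(x))$ never decreases the regret. So $R^*_N(D)$ is nondecreasing in $N$. The ratio of consecutive $N_m$ tends to 1, and the first claim follows.

For the second claim, there are only countably many finite histories with rational objects and labels $\pm1$. So almost surely on $\{V>0\}$, (13) holds simultaneously for the continuations of the algorithm after all such histories. Reality concatenates lists supplied by (13), each so long that the preceding history is negligible. ∎

## 9 Proof of Theorem 4

Multiplying $F$ by smooth cut-off functions, we may assume that it has compact support. Write $F'$ for its derivative in the second argument, and put
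$$\gamma(x):=F'(x,W(x))^2\,v(D(x)),\qquad\text{so that}\qquad V=\int_0^1\gamma\,dx.$$
We construct $W$ and the examples together, without reference to the algorithm. The symbols $m_i$ and $B_i$ are redefined in this section.

### Sharing the coefficients among stages

Put
$$t_i:=i^{1/3},\quad\delta_i:=t_i-t_{i-1},\quad K_i:=\lfloor\delta_ie^{t_i}/t_i\rfloor,\quad m_i:=\lfloor t_i^3e^{t_i/2}\rfloor,$$
and let $B_i:=\{k:m_i<k\le K_i/2\}$. Note that $\sum\delta_i^2<\infty$. The stages are numbered by $i\ge i_0$, with $i_0$ so large that all these $B_i$ are nonempty.

A large $k$ belongs to $B_i$ for $t_i$ ranging from $(1+o(1))\ln k$ to $(2+o(1))\ln k$. Hence
$$\sum_{i:\,k\in B_i}\delta_it_i^{-3}\sim\int_{\ln k}^{2\ln k}t^{-3}dt=\frac3{8\ln^2k}.$$
For $k\in B_i$, let $a_{ik}>0$ be such that $a_{ik}^2$ equals $\delta_it_i^{-3}$ divided by this sum. Then $\sum_ia_{ik}^2=1$. Since $\sum_{k\in B_i}(\ln k)/k\sim\frac38t_i^2$,
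$$\alpha_i:=\sum_{k\in B_i}\frac{a_{ik}}{\pi k}\sim\frac1\pi\sqrt{\tfrac38\,\delta_it_i}.\tag{14}$$

Let $Z_{il}$, $0<l<K_i$, be independent standard normal variables, and let $e_k(x):=\sqrt2\sin\pi kx$. The discrete sine transform is orthogonal, so the variables
$$z_{ik}:=K_i^{-1/2}\sum_le_k(l/K_i)Z_{il},\qquad k\in B_i,$$
are also independent and standard normal. Put $\xi_k:=\sum_{i:\,k\in B_i}a_{ik}z_{ik}$. For $k=0$ and the finitely many $k$ lying in no $B_i$, let $\xi_k$ be additional independent standard normal variables. Then all the $\xi_k$ are independent and standard normal, so Wiener's series
$$W(x):=\xi_0x+\sum_{k\ge1}\frac{\xi_k}{\pi k}e_k(x)$$
defines a Brownian motion. Let $W_i$ be its partial sum up to $k=m_i$. By Lemma 1 with $L=1$, almost surely
$$\|W-W_i\|_\infty^2=O(e^{-t_i/2}).\tag{15}$$

### Reality's strategy

In stage $i$, for $0<l<K_i$, put
$$x_{il}:=l/K_i,\quad D_{il}:=F(x_{il},W_i(x_{il})),\quad\sigma_{il}:=F'(x_{il},W_i(x_{il})),\quad r_{il}:=\lceil\sigma_{il}^2v(D_{il})\,t_i\rceil.$$
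Reality presents $x_{il}$ exactly $r_{il}$ times. She labels it by an $(r_{il},D_{il})$-batch driven by $\pm Z_{il}$, with the sign of $\sigma_{il}$. Let $S_{il}$ be the centred sum of this batch.

Let $\mathcal H_i$ be generated by the additional variables and by the $Z$'s and shuffles of the earlier stages. No $k\le m_i$ lies in a band $B_{i'}$ with $i'\ge i$. So $W_i$ is $\mathcal H_i$-measurable, and the procedure is fair.

Stage $i$ always has $O(\delta_ie^{t_i})$ rounds. By (15), almost surely $\sigma_{il}^2v(D_{il})=\gamma(x_{il})+o(1)$ uniformly in $l$, and so the stage has $(V+o(1))\delta_ie^{t_i}$ rounds. Thus, on $\{V>0\}$, the sequence of examples is infinite and
$$N\sim Ve^{t_i}\quad\text{for the rounds $N$ of stage $i$}.\tag{16}$$

### Proof proper

For a round $n$ in the batch $(i,l)$ put $\eta_n:=\sigma_{il}(y_n-D_{il})$. These variables are uniformly bounded. Write $W-W_i=h_i+h_i'$, where
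$$h_i:=\sum_{k\in B_i}\frac{a_{ik}z_{ik}}{\pi k}e_k.$$
Let $i(n)$ be the stage containing round $n$. Use Lemma 3, Taylor's formula, (15), and $\sum_{i'\le i}\delta_{i'}e^{t_{i'}/2}=O(e^{t_i/2})$. They show that almost surely, for $N$ in stage $i$,
$$R_N(D)\ge2\sum_{n\le N}\eta_nh_{i(n)}(x_n)+2\sum_{n\le N}\eta_nh'_{i(n)}(x_n)-O(e^{t_i/2}).\tag{17}$$
We estimate the two sums in three steps.

*The second sum.* The function $h_i'$ is determined by the Gaussian variables other than $(Z_{il})_l$. Given those variables and $\mathcal H_i$, the $\eta_n$ of stage $i$ are independent and centred. Moreover,
$$\mathbb E\,h_i'(x)^2\le\sum_{k>m_i}\frac2{(\pi k)^2}\le\frac1{m_i}.$$
By Kolmogorov's inequality, some partial sum of $\eta_nh'_i(x_n)$ within stage $i$ exceeds $e^{t_i/3}$ in absolute value with probability
$$O(e^{-2t_i/3}K_it_i/m_i)=O(e^{-t_i/6}).$$
This is summable. So almost surely the second sum in (17) is $O(ie^{t_i/3})=o(e^{t_i/2})$.

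*Complete stages in the first sum.* Stage $i$ contributes $G_i=\sum_{l,l'}A_{ll'}X_lZ_{il'}$, where $X_l:=\sigma_{il}S_{il}$ and
$$A_{ll'}:=K_i^{-1/2}\sum_{k\in B_i}\frac{a_{ik}}{\pi k}e_k(x_{il})e_k(x_{il'}).$$
By orthogonality, $\sum_{l,l'}A_{ll'}^2\le K_i/m_i$. Given $\mathcal H_i$, the pairs $(X_l,Z_{il})$ are independent and centred, and $X_l$ has $L^4$ norm $O(\sqrt{t_i})$. Terms of $G_i$ belonging to different sets $\{l,l'\}$ are therefore conditionally uncorrelated, and the conditional variance of $G_i$ is $O(t_iK_i/m_i)=O(e^{t_i/2})$. By Chebyshev and Borel–Cantelli, almost surely $G_i=\mathbb E[G_i\mid\mathcal H_i]+O(e^{t_i/3})$.

By Lemma 4, $\mathbb E[X_lZ_{il}\mid\mathcal H_i]=(\gamma(x_{il})+o(1))\sqrt{t_i}$ uniformly in $l$. Hence
$$\mathbb E[G_i\mid\mathcal H_i]=\sqrt{K_it_i}\sum_{k\in B_i}\frac{a_{ik}}{\pi k}\cdot\frac1{K_i}\sum_l\bigl(\gamma(x_{il})+o(1)\bigr)\Bigl(1-\cos\frac{2\pi kl}{K_i}\Bigr).$$
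For $k\in B_i$, the sum of the cosines over any interval of indices $l$ is at most $1/\sin(\pi k/K_i)\le K_i/(2m_i)$ in absolute value. Approximating $\gamma$ uniformly by step functions, we see that the inner average tends to $V$ uniformly in $k\in B_i$. By (14), almost surely
$$G_i=\Bigl(\frac V\pi\sqrt{\tfrac38}+o(1)\Bigr)\delta_i\sqrt{t_i}\,e^{t_i/2}.\tag{18}$$

*The incomplete stage.* Let $P_{ik}$ be the largest absolute partial sum of $\eta_ne_k(x_n)$ within stage $i$. By Doob's and Hoeffding's inequalities, its $L^4$ norm is $O(\sqrt{\delta_ie^{t_i}})$. All partial sums of $\eta_nh_i(x_n)$ within the stage are bounded in absolute value by
$$\sum_{k\in B_i}\frac{a_{ik}}{\pi k}|z_{ik}|P_{ik}.$$
By (14), this bound has $L^2$ norm $O(\delta_i\sqrt{t_i}\,e^{t_i/2})$. Since $\sum\delta_i^2<\infty$, it is almost surely $o(\sqrt{t_i}\,e^{t_i/2})$.

Finally, $\sum_{i'<i}\delta_{i'}\sqrt{t_{i'}}\,e^{t_{i'}/2}\sim2\sqrt{t_i}\,e^{t_i/2}$. Combining this with (16)–(18), almost surely on $\{V>0\}$,
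$$R_N(D)\ge\Bigl(\frac{\sqrt6\,V}\pi-o(1)\Bigr)\sqrt{t_i}\,e^{t_i/2}=\Bigl(\frac{\sqrt{6V}}\pi-o(1)\Bigr)\sqrt{N\ln N}.$$
Conditioning on $W$ shows that a sequence of examples with this property exists for almost every trajectory with $V>0$. ∎

## 10 The algorithm

We close by writing out, for $Y=1$, the algorithm that achieves Theorems 1 and 2. Its computational cost has not been considered. Let $P_0$ be the prior on the experts of the two kinds. Let $\Phi_n^E$ be the features (8) of expert $E$, and set $\Psi_0^E:=0$.

> FOR $n=1,2,\dots$:
>
> 1. Read $x_n$.
> 2. For each expert $E$, let $\mu_n^E$ be the smallest zero in $[-1,1]$ of
> $$\mu\mapsto\langle\Phi_n^E(\mu,x_n),\Psi^E_{n-1}\rangle-\mu\|\Phi_n^E(\mu,x_n)\|^2.$$
> If there is no zero, let $\mu_n^E$ be the sign of this function.
> 3. Predict
> $$\mu_n:=\frac12\ln\frac{\int e^{-(1-\mu_n^E)^2/2}\,P_{n-1}(dE)}{\int e^{-(1+\mu_n^E)^2/2}\,P_{n-1}(dE)}.$$
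> 4. Read $y_n$ and update
> $$\Psi_n^E:=\Psi^E_{n-1}+(y_n-\mu_n^E)\Phi_n^E(\mu_n^E,x_n),\qquad P_n(dE):=e^{-(y_n-\mu_n^E)^2/2}P_{n-1}(dE).$$
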